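# Minimax Rates for Adversarial Excess Risk under Heavy-Tailed Noise and Joint Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax adversarial excess risk of least squares regression over a Hölder class of smoothness $\alpha\ge1$ in dimension $d$. The adversary may move the covariate by $\varepsilon$ and the response by $\delta$, and the noise has only $p\ge2$ conditional moments. The upper and lower bounds match up to constants, uniformly in the sample size and in both attack levels below a constant. The only exception is a logarithmic gap at two boundary values of $\alpha$. At a fixed level $\varepsilon>0$, the rate is $n^{-\min\{\alpha/d,\;2\alpha/(2\alpha+d),\;p/(p+2)\}}$. Thus the classical exponent survives an attack exactly when $d/2\le\alpha\le pd/4$. Below this window, the attack makes a well-specified model as hard as a misspecified one. Above it, the attack lets rare large responses determine the optimal predictor. With finite variance alone, the quadratic loss has no rate faster than $n^{-1/2}$. The lower bounds hold for estimators of arbitrary complexity. They are attained by adversarial training, with a linear correction when both the smoothness and the attack are small.

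## 1. Introduction

Adversarial training fits a predictor by minimizing its worst-case loss over small perturbations of the data (Madry et al., 2018). Part of the resulting risk would remain even if the distribution were known. The rest, the adversarial excess risk, is what more data can remove.

Liu, Jiao, Wang and Huang (2023) studied this quantity for a Hölder class $\mathcal H^\alpha$ and an $\ell_\infty$ attack of level $\varepsilon$. Up to logarithms, they obtained the rate $n^{-\alpha/(2d+3\alpha)}$ for Lipschitz losses. For the quadratic loss with bounded responses they obtained $n^{-2\alpha/(2d+5\alpha)}+n^{(d+1)/(2d+5\alpha)}\varepsilon$. They left three problems open: the quadratic loss with unbounded responses, attacks on both covariate and response, and lower bounds.

Later minimax results for nonparametric regression measure the error from the regression function or from the noise variance (Table 1). Their rates contain a term that depends only on $\varepsilon$. They therefore do not say how fast the best robust predictor can be learned.

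*Table 1. Results on nonparametric estimation under attack, up to logarithms.*

| | Reference point | Attack on | Lower bound | Rate at fixed $\varepsilon$ |
|---|---|---|---|---|
| Liu et al. (2023) | optimal adversarial risk | $X$ | no | $n^{-\alpha/(2d+3\alpha)}$ |
| Peng and Yang (2025) | regression function | $X$ | yes | does not vanish |
| arXiv:2612.32116 | noise variance | $X$ | yes | does not vanish |
| This work | optimal adversarial risk | $X$ and $Y$ | yes | $n^{-\min\{\alpha/d,\,2\alpha/(2\alpha+d),\,p/(p+2)\}}$ |

We solve the three problems together for the quadratic loss, assuming a design density bounded above and below. The minimax adversarial excess risk is of order

$$
\Psi_n=n^{-\frac{2\alpha}{2\alpha+d}}
+\min\{1,\varepsilon n^{1/d}+\delta\}\,n^{-\frac{\alpha}{d}}
+\mathbf 1\{\alpha>pd/4\}\big(\varepsilon^{4\alpha-pd}n^{-p}\big)^{\frac1{p+2}}, \tag{1}
$$

within a factor $\log n$ when $\alpha\in\{d/2,pd/4\}$. The first term is the rate of Stone (1982). Our contributions are as follows.

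- We show that an attack changes the moment requirement of regression. Without an attack, two conditional moments give Stone's rate. With a fixed attack, Stone's exponent requires $4\alpha/d$ moments.
- We show that for $\alpha<d/2$, an attack as small as $n^{-1/d}$ removes all benefit of a correctly specified model. This happens even if the conditional law of $Y$ given $X$ is known.
- We prove matching upper bounds. Ordinary adversarial training suffices, with no truncation of the responses, unless $\alpha<d/2$ and $\varepsilon\le n^{-1/d}$. In that range we add one linear term to its objective.

*Table 2. The minimax rate in the three regimes.*

| Smoothness | Minimax rate | Source of the extra cost |
|---|---|---|
| $\alpha<d/2$ | $n^{-2\alpha/(2\alpha+d)}+\min\{1,\varepsilon n^{1/d}+\delta\}n^{-\alpha/d}$ | unknown design and noise law |
| $d/2<\alpha<pd/4$ | $n^{-2\alpha/(2\alpha+d)}$ | none |
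| $\alpha>pd/4$ | $n^{-2\alpha/(2\alpha+d)}+(\varepsilon^{4\alpha-pd}n^{-p})^{1/(p+2)}$ | skewed heavy tails |

Section 2 sets up the problem, Section 3 states the main results, and Section 4 gives examples. Section 5 discusses related work and Section 6 concludes. The proofs are in the Appendix.

### Notation

Constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $\alpha,d,p$ unless stated otherwise. We assume $n\ge2$. We write $Pg$ and $P_ng$ for population and empirical means, $\|\cdot\|_2$ for the $L_2(P)$ norm, and $|V|$ for the volume of a set $V$. The $\sigma_i$ are independent random signs.

## 2. Problem setup

### 2.1. Adversarial risk

Let $\mathcal X=[0,1]^d$, let $\varepsilon,\delta\in[0,1]$, and let $B_\varepsilon(x)=\{x'\in\mathcal X:\|x'-x\|_\infty\le\varepsilon\}$. For continuous $f$, define

$$
s_f(x,y)=\max_{x'\in B_\varepsilon(x),\ |y'-y|\le\delta}|f(x')-y'|,
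\qquad \widetilde{\mathcal R}_P(f)=\mathbb E\,s_f(X,Y)^2 .
$$

Let $f^+(x)$ and $f^-(x)$ be the maximum and minimum of $f$ on $B_\varepsilon(x)$. Then

$$
s_f(x,y)=|y-m_f(x)|+w_f(x),\qquad m_f=\tfrac12(f^++f^-),\quad w_f=\tfrac12(f^+-f^-)+\delta. \tag{2}
$$

Write $\alpha=r+\beta\ge1$ with $r$ a nonnegative integer and $\beta\in(0,1]$. Consider the functions on $\mathbb R^d$ whose partial derivatives of order at most $r$ are bounded by one, and whose derivatives of order $r$ are $\beta$-Hölder with constant one for $\|\cdot\|_\infty$. Their restrictions to $\mathcal X$ form $\mathcal H^\alpha$, a compact convex subset of $C(\mathcal X)$. Let $f^\star$ minimize $\widetilde{\mathcal R}_P$ over $\mathcal H^\alpha$. The adversarial excess risk is

$$
\widetilde{\mathcal E}_P(f)=\widetilde{\mathcal R}_P(f)-\widetilde{\mathcal R}_P(f^\star).
$$

Fix $p\in[2,\infty]$.

**Assumption 1.** $X$ has a density on $\mathcal X$ with values in $[1/2,2]$.

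**Assumption 2.** $Y=f_0(X)+\eta$, where $|f_0|\le1$, $\mathbb E[\eta\mid X]=0$ and $\mathbb E[|\eta|^p\mid X]\le1$. For $p=\infty$, the last condition means $|\eta|\le1$.

**Assumption 3.** $f_0\in\mathcal H^\alpha$.

Let $\mathcal P$ be the set of distributions satisfying all three assumptions. The minimax adversarial excess risk is

$$
\mathfrak M_n(\varepsilon,\delta)=\inf_{\widehat f}\sup_{P\in\mathcal P}\mathbb E\,\widetilde{\mathcal E}_P(\widehat f).
$$

The infimum is over all $C(\mathcal X)$-valued estimators based on $n$ independent observations $Z_i=(X_i,Y_i)$. An estimator need not lie in $\mathcal H^\alpha$, so its excess risk can be negative. Our lower bounds allow for this. They also apply if the benchmark is enlarged by a network class, as in Liu et al. (2023), since that only increases the excess risk.

### 2.2. Properties of adversarial risk

The adversarial risk retains two forms of curvature.

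**Lemma 1.** *For $f\in\mathcal H^\alpha$,*

$$
\widetilde{\mathcal E}_P(f)\ge\max\Big\{P(s_f-s_{f^\star})^2,\ \mathbb E\min_{B_\varepsilon(X)}(f-f^\star)^2\Big\}.
$$

The second form controls $f-f^\star$ on scales larger than $\varepsilon$.

**Lemma 2.** *There is $C_1\ge1$ with the following property. Partition $\mathcal X$ into cubes $Q$ of side $H\ge\min\{1,C_1\varepsilon\}$. Put $Q^+=\bigcup_{x\in Q}B_\varepsilon(x)$ and $A_Q(u)=\sup_{Q^+}|u|$. For $u\in2\mathcal H^\alpha$:*

*(a) $A_Q(u)^2\lesssim H^{-d}\int_Q\min_{B_\varepsilon(x)}u^2\,dx+H^{2\alpha}$.*

*(b) The Lipschitz constant of $u$ on $Q^+$ is at most $C(A_Q(u)+H^\alpha)/H$.*

*(c) For $A\ge H^\alpha$ and $t\in(0,1]$, the set $\{u\in2\mathcal H^\alpha:A_Q(u)\le A\}$ has a $tA$-net in the uniform norm on $Q^+$ with log-cardinality at most $Ct^{-d/\alpha}$.*

### 2.3. Adversarial training

An *adversarial estimator* with tolerance $\zeta\ge0$, possibly random, is an estimator $\widehat f_n\in\mathcal H^\alpha$ satisfying

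$$
P_ns_{\widehat f_n}^2\le\min_{f\in\mathcal H^\alpha}P_ns_f^2+\zeta. \tag{3}
$$

For the *corrected adversarial estimator*, split the sample in half. On the first half, compute a pilot estimator $\widetilde f$ with

$$
|\widetilde f|\le1,\qquad \mathbb E\|\widetilde f-f_0\|_2^2\lesssim n^{-2\alpha/(2\alpha+d)}. \tag{4}
$$

Lemma 5 provides one. On the second half, let $\widehat f_n^{\,c}\in\mathcal H^\alpha$ minimize, within tolerance $\zeta$,

$$
P_n\big[s_f(X,Y)^2+2(Y-\widetilde f(X))f(X)\big]. \tag{5}
$$

The added term cancels the noise in the unattacked part of the loss. The observed responses remain in the part created by the attack. Both objectives are convex in $f$.

## 3. Non-asymptotic error bounds

### 3.1. The minimax rate

**Theorem 1.** *Let $\alpha\ge1$, $d\ge1$ and $p\in[2,\infty]$. There is $c_0=c_0(\alpha,d)>0$ such that, for all $n\ge2$ and $\varepsilon,\delta\in[0,c_0]$,*

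$$
\Psi_n\lesssim\mathfrak M_n(\varepsilon,\delta)\lesssim
\begin{cases}\Psi_n,&\alpha\notin\{d/2,pd/4\},\\ \Psi_n\log n,&\alpha\in\{d/2,pd/4\}.\end{cases}
$$

We describe informally where the two new terms in (1) come from.

By (2), the attack penalizes the local oscillation of $f$. The weight of this penalty depends on the design density and the noise level, and neither need be smooth. The optimal predictor adapts to this weight on the scale $n^{-1/d}$, where the sample cannot resolve it. An attack on the response adds an absolute loss, which similarly makes the local shape of the noise relevant. These effects give the second term.

For the third term, suppose that $f$ is increasing. The adversary moves observations with positive residuals to the left and those with negative residuals to the right. If the noise is skewed in opposite directions on the two sides of a region, only rare large responses are moved into it. They alone determine the optimal predictor there. The attacked distribution then has a large conditional variance, although the original one does not.

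### 3.2. Error bounds for adversarial estimators

The next result needs no smoothness of $f_0$, so it covers misspecified models.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\varepsilon,\delta\in[0,1]$. Every estimator satisfying (3) obeys*

$$
\mathbb E\,\widetilde{\mathcal E}_P(\widehat f_n)\lesssim\mathbb E\zeta+
\begin{cases}
n^{-\alpha/d},&\alpha<d/2,\\
n^{-2\alpha/(2\alpha+d)},&d/2<\alpha<pd/4,\\
n^{-2\alpha/(2\alpha+d)}+(\varepsilon^{4\alpha-pd}n^{-p})^{1/(p+2)},&\alpha>pd/4,\\
n^{-2\alpha/(2\alpha+d)}\log n,&\alpha\in\{d/2,pd/4\}.
\end{cases}
$$

**Theorem 3.** *Suppose Assumptions 1–3 hold, $\alpha<d/2$, $\varepsilon\le n^{-1/d}$ and $\delta\in[0,1]$. Then*

$$
\mathbb E\,\widetilde{\mathcal E}_P(\widehat f_n^{\,c})\lesssim\mathbb E\zeta+n^{-2\alpha/(2\alpha+d)}+(\varepsilon n^{1/d}+\delta)n^{-\alpha/d}.
$$

These rates can be attained by neural networks. Let $\mathcal{NN}(W,L,K)$ be the ReLU networks of width $W$, depth $L$ and weight norm at most $K$, as defined by Jiao, Wang and Yang (2023). Their Theorem 3.2 states that every member of $\mathcal H^\alpha$ is within uniform distance $CK^{-\alpha/(d+1)}$ of this class, provided $K\ge1$, $W\ge CK^{(2d+\alpha)/(2d+2)}$ and $L\ge2\lceil\log_2(d+r)\rceil+2$.

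**Corollary 1.** *Choose $W,L,K$ so that this distance is at most $1/n$. Let $\mathcal F_n$ consist of the networks in $\mathcal{NN}(W,L,K)$ within uniform distance $1/n$ of $\mathcal H^\alpha$. Theorems 2 and 3 remain true when the objectives are minimized over $\mathcal F_n$.*

## 4. Examples

In this section $\alpha\notin\{d/2,pd/4\}$. Both corollaries follow by comparing the terms of (1).

### 4.1. Attacks of fixed size

**Corollary 2.** *Fix $\varepsilon\in(0,c_0]$ and $\delta\in[0,c_0]$. With constants that also depend on $\varepsilon$,*

$$
\mathfrak M_n(\varepsilon,\delta)\asymp n^{-\min\{\alpha/d,\ 2\alpha/(2\alpha+d),\ p/(p+2)\}},
$$

*where $p/(p+2)=1$ for $p=\infty$.*

For $d=1$ and $\alpha=2$, the classical exponent $4/5$ needs two moments without an attack and eight with one. For $p=2$, the rate is $n^{-\min\{\alpha/d,1/2\}}$. Uniform convergence already gives this rate, so the curvature of the quadratic loss brings no improvement.

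### 4.2. Vanishing attacks

**Corollary 3.** *Let $\varepsilon_n,\delta_n\in[0,c_0]$. The relation $\mathfrak M_n(\varepsilon_n,\delta_n)\asymp n^{-2\alpha/(2\alpha+d)}$ holds:*

*(a) for $\alpha<d/2$, if and only if $\varepsilon_nn^{1/d}+\delta_n=O\big(n^{-\alpha(d-2\alpha)/(d(2\alpha+d))}\big)$;*

*(b) for $d/2<\alpha<pd/4$, always;*

*(c) for $\alpha>pd/4$, if and only if $\varepsilon_n=O(n^{-1/(2\alpha+d)})$.*

The two attacks are thus very different. In the first regime, a covariate attack of size $\varepsilon\le n^{-1/d}$ costs as much as a response attack of size $\varepsilon n^{1/d}$. In the third regime, a response attack does not affect the rate.

## 5. Related work

Peng and Yang (2025, 2026) and Hou (2026) study the distance between an attacked estimator and the regression function. The preprint arXiv:2612.32116 also treats the attacked prediction risk minus the noise variance. Zhang, Peng and Yang (2026) obtain minimax rates for classification. These rates include a cost that remains when the distribution is known, whereas our benchmark removes that cost.

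For linear regression, Xing, Zhang and Cheng (2021) study estimation of the optimal robust model by a two-stage method. Imaizumi (2023) uses preprocessed responses in adversarial training to estimate $f_0$ uniformly. The pilot in (5) has a different role, since our target remains $f^\star$.

The exponents in Corollary 2 have counterparts without attacks, under weaker assumptions. Rakhlin, Sridharan and Tsybakov (2017) showed that well-specified and misspecified regression can have different rates for classes of large entropy. The exponent $p/(p+2)$ appears in Audibert (2009) for aggregation under an unconditional moment bound. Theorem 1 shows that an attack produces both effects in a well-specified model with bounded conditional moments. For ordinary least squares with heavy tails, see Han and Wellner (2019) and Kuchibhotla and Patra (2022).

Several of our tools come from elsewhere. The upper bounds use the offset symmetrization of Liang, Rakhlin and Sridharan (2015). Lemma 2(a) is a sampling inequality in the spirit of Narcowich, Ward and Wendland (2005). The lower bounds use the description of adversarial risk by attacked distributions (Pydi and Jog, 2021; Liu et al., 2023), and the layer-cake formula for local oscillation (Bungert, García Trillos and Murray, 2023). They also use a counting argument of the kind developed for greedy lattice animals (Cox et al., 1993).

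## 6. Conclusions

We have determined how the sample size, the two attack levels and the tails of the noise jointly govern the adversarial excess risk in Hölder regression. A fixed attack preserves the classical exponent exactly when $d/2\le\alpha\le pd/4$.

Some questions remain. We do not determine the logarithmic factors at the two boundary values. Our bounds assume a design density bounded above and below, and the lower bounds use the corners of the $\ell_\infty$ ball. Finally, we do not know whether the correction in (5) is necessary, or whether the restriction on the networks in Corollary 1 can be dropped.

## Appendix A. Auxiliary lemmas

We use three standard facts from van der Vaart and Wellner (1996). The unit Hölder ball on a cube has uniform $t$-nets of log-cardinality $O(t^{-d/\alpha})$ (Theorem 2.7.1). Symmetrization holds inside any convex nondecreasing function, at the cost of a factor two in its argument (Lemma 2.3.1). Dudley's entropy integral bounds the moments of the supremum, and the expected modulus of continuity, of a sub-Gaussian process (Section 2.2).

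**Lemma 3.** *Let $\alpha\le d/2$. Suppose $G_{f^\star}=0$ and $|G_f-G_g|\le\xi\,(\|f-g\|_\infty+n^{-\alpha/d})$ for $f,g\in\mathcal H^\alpha$ and some $\xi\in L_2(P)$. Then*

$$
\mathbb E\sup_{f\in\mathcal H^\alpha}|(P-P_n)G_f|\lesssim\|\xi\|_2\,n^{-\alpha/d},
$$

*with an extra factor $\log n$ if $\alpha=d/2$.*

*Proof.* Chain along nets of radius $2^{-j\alpha}$ and log-cardinality $O(2^{jd})$, for $1\le2^j\le n^{1/d}$. The links at level $j$ are bounded pointwise by $C\xi2^{-j\alpha}$. By symmetrization and the maximal inequality for finite classes, they contribute $C\|\xi\|_2\,2^{j(d/2-\alpha)}n^{-1/2}$. The final remainder is at most $C\xi n^{-\alpha/d}$ pointwise. Sum these bounds. ∎

**Lemma 4.** *Let $\alpha>d/2$ and $\gamma=2d/(2\alpha+d)$. Let $\mathcal D\subset[-a,a]^m$ contain $0$ and have, for all $t\in(0,1]$, a $ta$-net in $\ell_\infty$ of log-cardinality $O(t^{-d/\alpha})$. Let $G_i$ be $\xi_i$-Lipschitz on the range of the $i$th coordinate, with $G_i(0)=0$.*

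*(a) The $L_4$ norm of $\sup_{\Delta\in\mathcal D}|\sum_i\sigma_iG_i(\Delta_i)|$ is at most $Ca(\sum_i\xi_i^2)^{1/2}$.*

*(b) If all $\xi_i\le T$, then $\mathbb E\sup_{\Delta\in\mathcal D}\sum_i\{\sigma_iG_i(\Delta_i)-\Delta_i^2/8\}\lesssim T^2(a\sqrt m/T)^\gamma$.*

*Proof.* Part (a) is Dudley's bound, whose integral converges because $\alpha>d/2$.

For (b), put $x=a\sqrt m/T$. If $x\le1$, part (a) gives $CT^2x\le CT^2x^\gamma$. Otherwise take a net of radius $u=ax^{-2\alpha/(2\alpha+d)}$. Its log-cardinality is $O(x^\gamma)$, and $mu^2=T^2x^\gamma$.

Let $\Delta'$ be the net point assigned to $\Delta$. Then $\Delta_i^2\ge\Delta_i'^2/2-u^2$. Replacing $\Delta$ by $\Delta'$ in the signed sum costs at most $CT\sqrt m\,u\,x^{\gamma/2}=CT^2x^\gamma$, by Dudley's bound. Finally,

$$
\mathbb E\exp\Big(\frac1{8T^2}\sum_i\{\sigma_iG_i(\Delta'_i)-\Delta_i'^2/16\}\Big)\le1 ,
$$

so the expected maximum over the net is $O(T^2x^\gamma)$. ∎

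**Lemma 5.** *(a) Under Assumptions 1–3, there is an estimator satisfying (4).*

*(b) For fixed $\theta\in(0,1)$, $\ \mathbb E\sup_{u\in2\mathcal H^\alpha}\{(1-\theta)Pu^2-P_nu^2\}\le C_\theta\,n^{-2\alpha/(2\alpha+d)}$.*

*Proof.* (a) Partition $\mathcal X$ into cubes $Q$ of side $H\asymp n^{-1/(2\alpha+d)}$, and put $N=nH^d$. Let $b(x)$ be a basis of the polynomials of degree at most $r$, orthonormal for the uniform law on $Q$. The matrix $\widehat G=N^{-1}\sum_{X_i\in Q}b(X_i)b(X_i)^\top$ has mean at least half the identity, and its entries have variance $O(1/N)$. Its least eigenvalue is therefore at least $1/4$, except with probability $O(1/N)$.

Fit a polynomial by least squares on this event, use zero otherwise, and clip to $[-1,1]$. Let $q$ be the Taylor polynomial of $f_0$ on $Q$. The fitted coefficients differ from those of $q$ by $\widehat G^{-1}N^{-1}\sum_{X_i\in Q}b(X_i)\{\eta_i+(f_0-q)(X_i)\}$. On the good event this has mean square $O(1/N+H^{2\alpha})$, which proves (4).

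(b) Take a net of radius $v=n^{-\alpha/(2\alpha+d)}$ and log-cardinality $O(nv^2)$. If $u'$ approximates $u$, then $|u^2-u'^2|\le\theta u'^2/8+C_\theta v^2$. The expression in braces is thus at most

$$
(1-\theta/8)\{(1-\theta/2)Pu'^2-P_nu'^2\}+C_\theta v^2 .
$$

Since $u'^2\le4$, we have $P\exp(-tu'^2)\le\exp\{-t(1-2t)Pu'^2\}$. Take $t=\theta/4$ and bound the maximum over the net by its exponential moment. ∎

We use Assouad's lemma in the following form (see Tsybakov, 2009, Section 2.7).

**Lemma 6.** *Let $P_\omega$, $\omega\in\{0,1\}^M$, have $n$-fold products within total variation distance $1/2$ whenever the indices differ in one coordinate. Suppose $\widetilde{\mathcal E}_{P_\omega}(g)\ge\sum_jL_{j,\omega_j}(g)$, where $L_{j,0},L_{j,1}\ge0$ and $L_{j,0}+L_{j,1}\ge b$. Then every estimator has maximal expected excess risk at least $Mb/4$.*

## Appendix B. Proofs of Lemmas 1 and 2

### B.1. Proof of Lemma 1

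Let $f_t=(1-t)f^\star+tf\in\mathcal H^\alpha$. We have

$$
s_{f_t}^2\le(1-t)s_{f^\star}^2+ts_f^2-t(1-t)D
$$

for both $D=(s_f-s_{f^\star})^2$ and $D=\min_{B_\varepsilon(x)}(f-f^\star)^2$. For the first choice, square $s_{f_t}\le(1-t)s_{f^\star}+ts_f$. For the second, expand $(f_t(x')-y')^2$ before maximizing. Take expectations, use $\widetilde{\mathcal R}_P(f_t)\ge\widetilde{\mathcal R}_P(f^\star)$, divide by $t$, and let $t\downarrow0$. ∎

### B.2. Proof of Lemma 2

The box $Q^+$ has sides between $H$ and $3H$. Let $q$ be the degree-$r$ Taylor polynomial of $u$ at the center of $Q$. Then $|\partial^k(u-q)|\lesssim H^{\alpha-|k|}$ on $Q^+$ for $|k|\le r$. Equivalence of norms on polynomials gives $H^{|k|}\sup_{Q^+}|\partial^kq|\lesssim\sup_Q|q|$. Hence $u$, rescaled from $Q^+$ to the unit cube, has Hölder norm $O(A_Q(u)+H^\alpha)$. This proves (b) and (c).

Part (a) is trivial if $H=1$. Otherwise let $x_0$ maximize $|q|$ on $Q$. The derivative bound gives $|q|\ge|q(x_0)|/2$ at the points of $Q^+$ within distance $cH$ of $x_0$. Take $C_1\ge2/c$. For the points $x\in Q$ within distance $cH/2$ of $x_0$, which fill a fixed fraction of $Q$,

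$$
\min_{B_\varepsilon(x)}|u|\ge|q(x_0)|/2-CH^\alpha .
$$

Since $A_Q(u)\lesssim|q(x_0)|+H^\alpha$, part (a) follows. ∎

## Appendix C. Proofs of theorems and corollaries

In C.1 and C.2, put $\xi=2|Y|+8$ and $\Delta_f=s_f-s_{f^\star}$. For $f,g\in\mathcal H^\alpha$,

$$
|\Delta_f-\Delta_g|\le\max_{B_\varepsilon(x)}|f-g|,\qquad s_f^2-s_{f^\star}^2=2s_{f^\star}\Delta_f+\Delta_f^2 .
$$

For $0\le b\le1$, the map $t\mapsto2s_{f^\star}t+bt^2$ is $\xi$-Lipschitz on $[-2,2]$, which contains the range of $\Delta_f$.

### C.1. Proof of Theorem 2

By (3),

$$
\widetilde{\mathcal E}_P(\widehat f_n)\le\zeta+(P-P_n)(s_{\widehat f_n}^2-s_{f^\star}^2). \tag{6}
$$

For $\alpha\le d/2$, apply Lemma 3. From now on let $\alpha>d/2$. If $p=\infty$, replace it by a finite $p>4\alpha/d$.

Use the partition of Lemma 2 with $H\asymp\max\{\varepsilon,n^{-1/(2\alpha+d)}\}$ and $H\ge n^{-1/(2\alpha+d)}$. Put $N=nH^d$ and $a=C_2H^\alpha$ for a large constant $C_2\ge1$, so that $a\sqrt N\ge1$. Write $A_Q=A_Q(f-f^\star)$. Lemmas 1 and 2(a) give

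$$
\tfrac12\widetilde{\mathcal E}_P(f)\ge\sum_Q\Big\{\tfrac14P(\Delta_f^2\mathbf 1_Q)+4cH^dA_Q^2\,\mathbf 1\{A_Q>a\}\Big\}.
$$

Subtract this from (6) and take the supremum on each cube separately. We obtain

$$
\tfrac12\widetilde{\mathcal E}_P(\widehat f_n)\le\zeta+\sum_Q\Big(U_Q+\sum_{j\ge1}U_{Q,j}\Big),
$$

where

$$
\begin{aligned}
U_Q&=\sup_{f:A_Q\le a}\Big\{(P-P_n)\big[(s_f^2-s_{f^\star}^2)\mathbf 1_Q\big]-\tfrac14P(\Delta_f^2\mathbf 1_Q)\Big\},\\
U_{Q,j}&=\Big(\sup_{f:A_Q\le2^ja}(P-P_n)\big[(s_f^2-s_{f^\star}^2)\mathbf 1_Q\big]-cH^d(2^ja)^2\Big)_+ .
\end{aligned}
$$

**Bound for $U_{Q,j}$.** Put $A=2^ja$ and $V^2=\sum_{X_i\in Q}\xi_i^2$, so that $\mathbb EV^2\lesssim N$. Symmetrize and condition on the data. Use Lemmas 2(c) and 4(a), together with $(x-t)_+\le\min\{x,x^4/t^3\}$ for $x,t>0$. This gives

$$
n\,\mathbb EU_{Q,j}\lesssim\mathbb E\min\{AV,\ V^4/(N^3A^2)\}.
$$

The two expressions agree at $A=V/N$, so the sum of their minimum over dyadic $A$ is $O(V^2/N)$. Hence $n\sum_j\mathbb EU_{Q,j}\lesssim1$.

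**Bound for $U_Q$.** Put $O_f=\Delta_f^2\mathbf 1_Q/8$ and $D_f=(s_f^2-s_{f^\star}^2)\mathbf 1_Q-O_f$. The expression defining $U_Q$ equals $(P-P_n)D_f-(P+P_n)O_f$. Introduce a ghost sample and exchange paired observations at random. With $G_i(t)=2s_{f^\star}(Z_i)t+7t^2/8$, we get

$$
n\,\mathbb EU_Q\le2\,\mathbb E\sup_{f:A_Q\le a}\sum_{X_i\in Q}\big\{\sigma_iG_i(\Delta_f(Z_i))-\Delta_f(Z_i)^2/8\big\}.
$$

Group the observations according to $T/2<\xi_i\le T$, for dyadic $T\ge1$, and take the supremum in each group separately. A group has expected size $O(NT^{-p})$. By Lemma 4(b) and Jensen's inequality, it contributes at most

$$
CT^2\big(a\sqrt N\,T^{-1-p/2}\big)^\gamma=C(a\sqrt N)^\gamma\,T^{(4\alpha-pd)/(2\alpha+d)}. \tag{7}
$$

If $4\alpha<pd$, these terms sum to $O((a\sqrt N)^\gamma)$.

If $4\alpha\ge pd$, put $T_*=(a\sqrt N)^{2/(p+2)}$ and merge all groups with $T\ge2T_*$. By Lemma 4(a), the merged group contributes at most

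$$
Ca\Big(\mathbb E\sum_{X_i\in Q}\xi_i^2\mathbf 1\{\xi_i>T_*\}\Big)^{1/2}\lesssim a\sqrt N\,T_*^{1-p/2}=T_*^2 .
$$

When $4\alpha>pd$, the remaining terms (7) sum to $O(T_*^2)$. When $4\alpha=pd$, we have $T_*^2=(a\sqrt N)^\gamma$, and they sum to $O(T_*^2\log n)$.

There are $n/N$ cubes. It remains to observe that

$$
\frac1N\le\frac{(a\sqrt N)^\gamma}N\asymp n^{-2\alpha/(2\alpha+d)},
\qquad \frac{T_*^2}N\asymp\big(H^{4\alpha-pd}n^{-p}\big)^{1/(p+2)} .
$$

At $H=n^{-1/(2\alpha+d)}$, the last expression equals $n^{-2\alpha/(2\alpha+d)}$. This proves the theorem. ∎

### C.2. Proof of Theorem 3

Halving the sample changes only constants. Put $\lambda=\varepsilon n^{1/d}+\delta$, and use Lemma 2 with $H\asymp n^{-1/d}$. Define

$$
g_f(x,y)=s_f(x,y)^2-(f(x)-y)^2=\max_{x',y'}\{2(f(x)-y)v+v^2\},
$$

where $v=f(x')-f(x)-(y'-y)$ satisfies $|v|\le d\varepsilon+\delta$. For $f,f'\in\mathcal H^\alpha$, $u=f-f'$ and $x\in Q$, Lemma 2(b) gives

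$$
|g_f-g_{f'}|\lesssim(\varepsilon+\delta)|u(x)|+\xi\max_{x'\in B_\varepsilon(x)}|u(x')-u(x)|
\lesssim\lambda\xi\,(A_Q(u)+H^\alpha). \tag{8}
$$

We have $\widetilde{\mathcal R}_P(f)=\|f-f_0\|_2^2+\mathbb E\eta^2+Pg_f$. Compare $f^\star$ with $f_0\in\mathcal H^\alpha$, and use (8) and Lemma 2(a):

$$
\|f^\star-f_0\|_2^2\le P(g_{f_0}-g_{f^\star})\lesssim\lambda\big(\|f^\star-f_0\|_2+H^\alpha\big).
$$

Thus $\|f^\star-f_0\|_2\lesssim\lambda+n^{-\alpha/d}$.

Up to a term independent of $f$, the objective (5) equals $P_n[g_f+(f-\widetilde f)^2]$. Put $\widehat u=\widehat f_n^{\,c}-f^\star$ and

$$
G_f=g_f-g_{f^\star}+2(f-f^\star)(f^\star-\widetilde f).
$$

Comparing the objective at $\widehat f_n^{\,c}$ and at $f^\star$ gives

$$
\widetilde{\mathcal E}_P(\widehat f_n^{\,c})\le\zeta+2\|\widetilde f-f_0\|_2\|\widehat u\|_2+\sup_f(P-P_n)G_f+(P-P_n)\widehat u^2. \tag{9}
$$

Apply Lemma 3 conditionally on the pilot, using (8). The supremum in (9) has expectation at most

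$$
C\big(\lambda+\mathbb E\|f^\star-\widetilde f\|_2\big)n^{-\alpha/d}\lesssim\lambda n^{-\alpha/d}+n^{-2\alpha/(2\alpha+d)} .
$$

By Young's inequality, (4) and Lemma 5(b), the second and fourth terms of (9) have total expectation at most $2\theta\,\mathbb E\|\widehat u\|_2^2+C_\theta n^{-2\alpha/(2\alpha+d)}$. Finally, Lemmas 1 and 2(a) give $\|\widehat u\|_2^2\lesssim\widetilde{\mathcal E}_P(\widehat f_n^{\,c})+n^{-2\alpha/d}$. Choose $\theta$ small and rearrange. ∎

### C.3. Proof of Corollary 1

On functions bounded by two, the risk is Lipschitz in the uniform norm. Both empirical objectives are Lipschitz with constant $C(1+P_n|Y|)$. The Hausdorff distance between $\mathcal F_n$ and $\mathcal H^\alpha$ is at most $1/n$. Hence a nearest point in $\mathcal H^\alpha$ to the network estimator minimizes the same objective within tolerance $\zeta+C(1+P_n|Y|)/n$. Its risk differs from that of the network by $O(1/n)$. Apply Theorem 2 or 3. ∎

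### C.4. Proof of Theorem 1

For the upper bound, use Theorem 3 when $\alpha<d/2$ and $\varepsilon\le n^{-1/d}$, and Theorem 2 otherwise. We prove the lower bound term by term, writing $\mathfrak M_n$ for $\mathfrak M_n(\varepsilon,\delta)$.

#### C.4.1. A common construction

Put $\mathbf e=(\varepsilon,\dots,\varepsilon)$, $\mathcal C=[0.35,0.65]^d$ and $\mathcal C_0=[0.45,0.55]^d$. Fix three smooth functions:

- $\phi$ on $\mathbb R$, with $0\le\phi'\le1$, $\phi'=1$ on $[0.3,0.7]$, and $\phi'=0$ outside $[0.2,0.8]$;
- $\chi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to one on $[0.1,0.9]$;
- $\psi:\mathbb R^d\to[0,1]$, supported in $(-1/4,1/4)^d$ and equal to one on $[-1/8,1/8]^d$.

Define

$$
T_\pm(x)=\big(x_i\pm\varepsilon\chi(x_i)\big)_{i\le d},\qquad J_\pm(x)=\prod_i\big(1\pm\varepsilon\chi'(x_i)\big).
$$

Take $c_0\le0.01$ small. Then $T_\pm$ are diffeomorphisms of $\mathcal X$ with Jacobians $J_\pm\in[3/4,5/4]$. On $[0.1,0.9]^d$ they are the translations by $\pm\mathbf e$.

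Given a width $h\le0.1$, put

$$
S=S_0h^{\alpha-1},\qquad a=c_1h^\alpha,\qquad \bar f(x)=S\sum_i\phi(x_i).
$$

Write $\bar m=m_{\bar f}$ and $\bar w=w_{\bar f}$. Then $\bar w\le w_0:=Sd\varepsilon+\delta$, with equality on $\mathcal C$. A *bump sum* is a function $v=\sum_j\omega_j\,a\,\psi((\cdot-z_j)/h)$, where $|\omega_j|\le1$ and the summands have disjoint supports in $\mathcal C_0$.

Choose $S_0$, then $c_1$, then $c_0$ small enough that the following hold.

**(P1)** $w_0+4a\le0.01$.

**(P2)** For every bump sum $v$, the function $f=\bar f+v$ lies in $\mathcal H^\alpha$ and satisfies $f^\pm=f\circ T_\pm$.

**(P3)** If $0\le\Phi_0\le1$, then $\bar m+\Phi_0(J_--J_+)$ lies in $\mathcal H^\alpha$. It remains there after adding at most six translates of bump sums with coefficients in $[-4,4]$.

The membership claims hold because the Hölder norms of $\bar f$ and $\bar m$ are $O(S_0)$, that of a bump sum is $O(c_1)$, and that of $J_--J_+$ is $O(\varepsilon)$. For the identity in (P2), we have $|\partial_iv|\le S$, so $f$ is nondecreasing in every coordinate. If $x_i\notin[0.1,0.9]$, then $f$ does not depend on coordinate $i$ within $B_\varepsilon(x)$.

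**Lemma 7.** *Let $f=\bar f+v$ and let $X$ be uniform. Suppose a random sign $I$ satisfies $I(Y-m_f(X))\ge0$ and, for a bounded measurable $\Phi$,*

$$
\mathbb E\big[s_f\mathbf 1\{I=\pm1\}\mid X=x\big]=\Phi(T_\mp x)J_\mp(x).
$$

*Then every continuous $g$ satisfies $\widetilde{\mathcal E}_P(g)\ge\mathbb E\,(g-f)^2(T_{-I}X)$.*

*Proof.* Put $u=g-f$. The attack $(T_{-I}X,Y+I\delta)$ is admissible, so $s_g^2\ge(s_f-Iu(T_{-I}X))^2$. By a change of variables,

$$
\mathbb E\big[s_f\,I\,u(T_{-I}X)\big]=\int\Phi u-\int\Phi u=0 .
$$

Expand the square and use $f\in\mathcal H^\alpha$. ∎

#### C.4.2. The first and third terms

Let $X$ be uniform. We will choose probabilities $q_\pm(x)=\mathbb P(I=\pm1\mid X=x)$ and a function $\Phi$. Put

$$
\tau_\pm=(\Phi\circ T_\mp)J_\mp/q_\pm-\bar w .
$$

We will ensure that

$$
\tau_\pm>0,\qquad \tau_\pm\ge4\big(|v\circ T_+|+|v\circ T_-|\big). \tag{10}
$$

Given $X=x$ and $I=\pm1$, set $Y=\bar m(x)\pm\tau_\pm(x)\Theta$. Here $\Theta\in\{1/2,3/2\}$, and $\Theta=3/2$ has probability $1/2\pm v(T_\mp x)/\tau_\pm(x)$.

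By (10), this probability lies in $[1/4,3/4]$, and $I(Y-m_f)\ge0$ for $f=\bar f+v$. Also $\mathbb E[s_f\mid X,I=\pm1]=\tau_\pm+\bar w$. Lemma 7 therefore gives

$$
\widetilde{\mathcal E}_P(g)\ge\int_{\mathcal C_0}(g-f)^2(z)\,\{q_+(z+\mathbf e)+q_-(z-\mathbf e)\}\,dz. \tag{11}
$$

The regression function is

$$
f_0=\bar m+(\Phi\circ T_-)J_--(\Phi\circ T_+)J_+-(q_+-q_-)\bar w+q_+\,v\circ T_-+q_-\,v\circ T_+. \tag{12}
$$

The support of the distribution does not depend on $v$. The Kullback–Leibler divergence between the models for $v$ and $v'$ is at most

$$
C\sum_\pm\int q_\pm\,\tau_\pm^{-2}\,(v-v')^2\circ T_\mp . \tag{13}
$$

**First term.** Tile $\mathcal C_0$ by cubes of side $h\asymp n^{-1/(2\alpha+d)}$ with $nh^{2\alpha+d}\le1$. Center a bump in each, with $\omega_j\in\{0,1\}$. Take $q_\pm=1/2$ and $\Phi=1/10$.

Then $\tau_\pm\in[0.1,0.25]$, so (10) holds and $|\eta|\le1$. By (12) and (P3), $f_0\in\mathcal H^\alpha$. For neighboring indices, $n$ times (13) is $O(c_1^2)$. For small $c_1$, Pinsker's inequality, (11) and Lemma 6 give

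$$
\mathfrak M_n\gtrsim a^2\asymp n^{-2\alpha/(2\alpha+d)}. \tag{14}
$$

**Third term.** Suppose $\alpha>pd/4$. We may assume $n\varepsilon^{2\alpha+d}\ge1$, since otherwise (14) suffices. Put

$$
h=\varepsilon,\qquad \pi=\tfrac14\big(n\varepsilon^{2\alpha+d}\big)^{-p/(p+2)},\qquad b=\tfrac1{10}\pi^{1-1/p}\le0.05 .
$$

Let $F$ be the union of the cubes $8\varepsilon j+[0,\varepsilon)^d$, $j\in\mathbb Z^d$, contained in $\mathcal C_0$. Then $|F|\gtrsim1$, and the sets $F+k\mathbf e$, $k=-3,\dots,3$, are disjoint subsets of $\mathcal C$. Center a bump in each cube, with $\omega_j\in\{0,1\}$. Let $v_1$ be the bump sum with all coefficients one.

Take $q_+=\pi$ on $F+\mathbf e$, $q_-=\pi$ on $F-\mathbf e$, and $q_\pm=1/2$ outside these two sets. With $\Phi_0=(1-\pi)w_0+b$, take

$$
\Phi=\Phi_0-(1-2\pi)w_0\mathbf 1_F+4v_1(\cdot-2\mathbf e)+4v_1(\cdot+2\mathbf e).
$$

At $x=z+\mathbf e$ with $z\in F$, this gives

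$$
\tau_+=\frac b\pi=\frac{\pi^{-1/p}}{10},\qquad \tau_-=\frac{b+4v_1(z)}{1-\pi}\le0.15 .
$$

At $x=z-\mathbf e$ the roles are reversed. Elsewhere $0<\tau_\pm\le0.15$ and $v\circ T_\pm=0$. Thus (10) holds.

The large value of $\tau$ is used with conditional probability $\pi$. Hence the conditional $L_p$ norm of $Y-\bar m$ is at most $1.5\,(0.1+0.15)<1/2$, and that of $\eta$ is at most one.

Next,

$$
(q_+-q_-)\bar w=-(1-2\pi)w_0\,(\mathbf 1_{F+\mathbf e}-\mathbf 1_{F-\mathbf e}),
$$

so the indicator terms in (12) cancel. What remains is $\bar m+\Phi_0(J_--J_+)$, four translates of $\pm4v_1$, and two translates of $\pi v$. By (P3), $f_0\in\mathcal H^\alpha$.

For neighboring indices, $n$ times (13) is at most $Cn\pi^{1+2/p}a^2\varepsilon^d=O(c_1^2)$. The weight in (11) equals $2\pi$ on $F$. Lemma 6 gives

$$
\mathfrak M_n\gtrsim\pi a^2\asymp\big(\varepsilon^{4\alpha-pd}n^{-p}\big)^{1/(p+2)} .
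$$

The second term of (1) is dominated by the first unless $\alpha<d/2$. We assume this from now on, so $d\ge3$.

#### C.4.3. The second term: attack on the response

Tile $\mathcal C_0$ by cubes of side $h\asymp n^{-1/d}$ with $nh^d\le1/2$. We may assume $\varepsilon\le h/4$, since otherwise C.4.4 gives the whole second term. Center a bump in each cube, with $\omega_j\in\{0,1\}$, and put $f=\bar f+v$.

Let $X$ be uniform. Let $Y-m_f(X)$ equal $0$, $\tau_+$ and $-\tau_-$ with probabilities $1/2$, $1/4$ and $1/4$, where $\tau_\pm=J_\mp/5-2w_f>0$. Then $|\eta|\le1$ and $f_0=m_f+(J_--J_+)/20\in\mathcal H^\alpha$.

For continuous $g$, put $u_\pm=(g-f)\circ T_\pm$. When $Y=m_f(X)$,

$$
s_g^2\ge\max\{(w_f+u_+)^2,(w_f-u_-)^2\}\ge s_f^2+w_f(u_+-u_-)+w_f|u_++u_-| .
$$

In the other two cases, $s_g^2\ge s_f^2\mp2(\tau_\pm+w_f)u_\mp$. The linear terms have total expectation $\frac1{10}\int(J_+u_+-J_-u_-)=0$. Hence

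$$
\widetilde{\mathcal E}_P(g)\ge\frac\delta2\int\big|g\circ T_++g\circ T_--2m_f\big| .
$$

Changing $\omega_j$ changes $m_f$ and the conditional law of $Y$ only in cube $j$. The change in $m_f$ has $L_1$ norm of order $ah^d$, and the product laws are within total variation distance $nh^d\le1/2$. Lemma 6 gives $\mathfrak M_n\gtrsim\delta a\asymp\delta n^{-\alpha/d}$.

#### C.4.4. The second term: attack on the covariate

We prove, for $\varepsilon>0$, that

$$
\mathfrak M_n\ge c\min\{1,\varepsilon n^{1/d}\}\,n^{-\alpha/d}-Cn^{-2\alpha/d}. \tag{15}
$$

This completes the theorem, because (14) gives $\mathfrak M_n\gtrsim n^{-2\alpha/d}$.

Here the conditional law of $Y$ is fixed, and only the design density $\rho$ is unknown. We take $|\rho-1|\le1/2$, with $\rho=1$ outside $\mathcal C_0$. For a parameter $\kappa\in(0,1]$, let $Y=\bar m\pm\tau_\pm$ with equal probabilities, where

$$
\tau_\pm=(J_\mp+\kappa\mathbf 1_{\mathcal C})/5-\bar w\in[0.1,0.45].
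$$

Then $|\eta|\le1$ and $f_0=\bar m+(J_--J_+)/10\in\mathcal H^\alpha$. Write $\widetilde{\mathcal R}_\rho$ for the risk, and define

$$
\begin{aligned}
\Lambda_\rho(g)&=\int\rho\,\big\{(J_++\kappa\mathbf 1_{\mathcal C})g^+-(J_-+\kappa\mathbf 1_{\mathcal C})g^-\big\}\\
&=\int\big\{J_+(g^+-g\circ T_+)+J_-(g\circ T_--g^-)\big\}+\int_{\mathcal C}\big((1+\kappa)\rho-1\big)(g^+-g^-).
\end{aligned} \tag{16}
$$

The first integrand in the second line is nonnegative.

When $Y=\bar m\pm\tau_\pm$, we have $s_g^2\ge(\tau_\pm+\bar w\mp(g^\mp-\bar f^\mp))^2$, with equality if $\|g-\bar f\|_\infty\le a$. Therefore

$$
D_\rho(g):=\widetilde{\mathcal R}_\rho(g)-\widetilde{\mathcal R}_\rho(\bar f)+\tfrac15\Lambda_\rho(\bar f)
$$

satisfies $D_\rho(g)\ge\max\{\Lambda_\rho(g)/5,-C\}$ for every $g$. For a bump sum $v$, it satisfies $D_\rho(\bar f+v)\le\Lambda_\rho(\bar f+v)/5+a^2$. By (P2) and (16),

$$
\Lambda_\rho(\bar f+v)=2Sd\varepsilon\kappa|\mathcal C|-(1+\kappa)\,\mathcal G(\rho,v),
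\qquad \mathcal G(\rho,v)=\int v(z)\{\rho(z+\mathbf e)-\rho(z-\mathbf e)\}\,dz .
$$

Put a finitely supported prior on $\rho$, and let $v$ depend on $\rho$, with $\mathbb E\mathcal G\ge0$. Let $\bar\rho$ be the posterior mean of $\rho$, given the sample and any extra information we choose to reveal. The excess risk of $g$ is at least $D_\rho(g)-D_\rho(\bar f+v)$, and $\Lambda_\rho$ is linear in $\rho$. It follows that

$$
\mathfrak M_n\ge\tfrac15\big(\mathbb E\mathcal G-2Sd\varepsilon\kappa\big)-a^2-C\,\mathbb P\Big(\inf_g\Lambda_{\bar\rho}(g)<0\Big). \tag{17}
$$

**Small attacks.** Fix a small $\theta\le1/2$. Tile $\mathcal C_0$ by $M$ cubes of side $h$, with an even number along each axis, $M\ge n/\theta$ and $M\asymp n/\theta$. Suppose $\varepsilon\le h/8$. Choose half of the cubes uniformly at random. Set $\rho=3/2$ on them and $\rho=1/2$ on the others.

This density is a mixture, with fixed weights, of a fixed density and the uniform density on the chosen cubes. Reveal which observations came from the second component. If they occupy $k\le n$ cubes, the posterior is uniform over the halves containing these cubes. Every cube is then chosen with posterior probability at least $(M/2-k)/(M-k)\ge1/2-\theta$. Thus $\bar\rho\ge1-\theta$. With $\kappa=2\theta$, formula (16) gives $\Lambda_{\bar\rho}\ge0$ for every sample.

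Pair adjacent cubes along the first axis. Center a bump on each common face, with coefficient $\rho_{\rm right}-\rho_{\rm left}\in\{0,\pm1\}$. This coefficient is nonzero with probability at least $1/2$. In that case the pair contributes at least $2\varepsilon a(h/4)^{d-1}$ to $\mathcal G$. Hence $\mathbb E\mathcal G\ge c\varepsilon h^{\alpha-1}$, with $c$ independent of $\theta$. Since $S=S_0h^{\alpha-1}$, a sufficiently small constant $\theta$ in (17) gives (15).

**Large attacks.** It remains to treat $\varepsilon\gtrsim n^{-1/d}$. Put

$$
k=\lceil\varepsilon n^{1/d}\rceil,\qquad h_1=\varepsilon/k\asymp n^{-1/d},\qquad h=h_1/M,
$$

where $M$ is now a large integer constant. Note that $nh_1^d\le1$. The grids of sides $h$, $h_1$ and $\varepsilon$ are nested. Call their cubes *cells*, *middle cubes* and *blocks*, respectively.

Give each cell $Q\subset\mathcal C_0$ an independent random sign $\omega_Q$. Set $\rho=1+\omega_Q/2$ on its left half and $\rho=1-\omega_Q/2$ on its right half. Set $\rho=1$ elsewhere. Whenever $Q$ and $Q+\mathbf e$ both lie in $\mathcal C_0$, put a bump with coefficient $\omega_{Q+\mathbf e}$ in the left half of $Q$. By independence, $\mathbb E\mathcal G\ge ch^\alpha$, with $c$ independent of $M$.

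Take $\kappa=\theta h/\varepsilon$. For a small constant $\theta\le1$, independent of $M$, the first term of (17) is at least $ch^\alpha/10$. The next lemma bounds the last term by $O(n^{-2\alpha/d})$, and (15) follows.

**Lemma 8.** *If $M$ is sufficiently large in terms of $\theta$ and $d$, then $\Lambda_{\bar\rho}(g)\ge0$ for all continuous $g$, except with probability $2h_1^{-d}\exp(-0.04/h_1)$.*

*Proof.* The probability of each cell does not depend on the signs. Therefore $\bar\rho=1$ on every cell containing no observation. On every cell, $\bar\rho-1$ has integral zero and absolute value at most $1/2$.

For an open set $O$, let $\Gamma$ be the set of $x$ for which $B_\varepsilon(x)$ meets both $O$ and its complement. Put $D(x)=\mathbf 1_O(x+\mathbf e)-\mathbf 1_O(x-\mathbf e)$, so that $|D|\le\mathbf 1_\Gamma$ on $\mathcal C$. Restrict the nonnegative integral in (16) to $\mathcal C$, and apply the layer-cake formula to the sets $O=\{g>t\}$. It suffices to show, simultaneously for all $O$, that

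$$
\int_{\mathcal C}(\mathbf 1_\Gamma-D)+\kappa|\Gamma\cap\mathcal C|+(1+\kappa)\int_\Gamma(\bar\rho-1)\ge0. \tag{18}
$$

Call a closed block *active* if it lies in $[0.4,0.6]^d$ and meets $\Gamma$. The active blocks cover $\Gamma\cap\mathcal C_0$. Group them into connected clusters, joining blocks that touch. Call a cluster *enclosed* if every block touching it lies in $[0.4,0.6]^d$. Any other cluster that meets $\mathcal C_0$ has at least $0.04/\varepsilon$ blocks, and we call it *long*.

*Enclosed clusters.* Let $V$ be the union of the blocks of an enclosed cluster. We claim that $\int_VD=0$. Take a smooth $\vartheta$ equal to one near $V$ and supported within distance $\varepsilon/2$ of $V$. Its support meets $\Gamma$ only inside $V$. In particular, $\mathbf 1_O$ is constant on $B_\varepsilon(x)$ for every $x$ in the support of $\nabla\vartheta$. Hence

$$
\int_VD=\int\vartheta D=-\int_{-1}^1\!\int\mathbf 1_O(x-t\mathbf e)\,\mathbf e\cdot\nabla\vartheta(x)\,dx\,dt=-2\,\mathbf e\cdot\int U,
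\qquad U=\mathbf 1_O\nabla\vartheta .
$$

The field $U$ is smooth and compactly supported, and $\partial_jU_i=\partial_iU_j$. For any $i$, choose $j\ne i$. Then $\int U_i=-\int x_j\partial_jU_i=-\int x_j\partial_iU_j=0$, which proves the claim.

Thus $V$ contributes $|\Gamma\cap V|$ to the first term of (18). It contributes at least $-|\Gamma\cap V|$ to the third.

*Volume of $\Gamma$.* If $x\in\Gamma$ lies in an active block, then $B_\varepsilon(x)$ contains a boundary point of $O$. The open cube of side $2\varepsilon$ centered at that point lies in $\Gamma\cap\mathcal C$, within distance $2\varepsilon$ of the block. These cubes, one for each active block, have bounded overlap. Therefore

$$
\kappa|\Gamma\cap\mathcal C|\ge c_d\,\theta\,h\,\varepsilon^{d-1}\,\#\{\text{active blocks}\}. \tag{19}
$$

*Long clusters.* The set $\Gamma$ is the intersection of two unions of cubes of side $2\varepsilon$. Within a block, each such cube coincides with an orthant. Group the orthants by orientation. Within the block, $\mathbf 1_\Gamma$ is then a Boolean function of $2^{d+1}$ sets, each monotone after reflecting some coordinates.

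A monotone set splits at most one closed middle cube along each diagonal of its orientation. It thus splits at most $dk^{d-1}$ middle cubes of the block. The family of split cubes is determined by the trace of the set on the $(k+1)^d$ grid vertices. Each two-dimensional slice of this trace is a staircase, so there are at most $4^{(k+1)^{d-1}}$ traces.

Consequently, the middle cubes of a block on which $\mathbf 1_\Gamma$ is not constant lie in a family of at most $C_dk^{d-1}$ cubes. This family belongs to a fixed list of at most $\exp(C_dk^{d-1})$ possibilities.

There are at most $\varepsilon^{-d}C_d^{\,l}$ connected sets of $l$ blocks in $\mathcal C$. Fix one, together with a listed family in each of its blocks. Since $nh_1^d\le1$, the number of observations in these families is binomial with mean at most $C_d\,lk^{d-1}$. By Chernoff's inequality and a union bound, there is $C'_d$ such that all these counts, for all $l\ge0.04/\varepsilon$, are at most $C'_d\,lk^{d-1}$. The exceptional probability is at most

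$$
\varepsilon^{-d}\sum_{l\ge0.04/\varepsilon}\exp(-lk^{d-1})\le2h_1^{-d}\exp(-0.04/h_1).
$$

A cell contributes to $\int_\Gamma(\bar\rho-1)$ only if it contains an observation and $\mathbf 1_\Gamma$ is not constant on it. Outside the exceptional event, a long cluster of $l$ blocks therefore contributes at least

$$
-C'_d\,lk^{d-1}h^d=-C'_d\,M^{-(d-1)}\,l\,h\,\varepsilon^{d-1}
$$

to the third term of (18). If $M^{d-1}\ge C'_d/(c_d\theta)$, then (19) covers the sum of these contributions. This proves (18), the lemma and Theorem 1. ∎

## References

Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Ann. Statist.* 37.

Bungert, L., García Trillos, N. and Murray, R. (2023). The geometry of adversarial training in binary classification. *Inf. Inference* 12.

Cox, J. T., Gandolfi, A., Griffin, P. S. and Kesten, H. (1993). Greedy lattice animals I: upper bounds. *Ann. Appl. Probab.* 3.

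Han, Q. and Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* 47.

Hou, Y. (2026). Adversarial robustness of NTK neural networks. arXiv:2604.25965.

Imaizumi, M. (2023). Sup-norm convergence of deep neural network estimator for nonparametric regression by adversarial training. arXiv:2307.04042.

Jiao, Y., Wang, Y. and Yang, Y. (2023). Approximation bounds for norm constrained neural networks with applications to regression and GANs. *Appl. Comput. Harmon. Anal.* 65.

Kuchibhotla, A. K. and Patra, R. K. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.* 50.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Liu, C., Jiao, Y., Wang, J. and Huang, J. (2023). Non-asymptotic bounds for adversarial excess risk under misspecified models. arXiv:2309.00771.

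Madry, A., Makelov, A., Schmidt, L., Tsipras, D. and Vladu, A. (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.

Narcowich, F. J., Ward, J. D. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74.

*On optimality of adversarial training for shallow ReLU networks in regression* (2026). arXiv:2612.32116.

Peng, J. and Yang, Y. (2025). Adversarial learning for nonparametric regression: minimax rate and adaptive estimation. arXiv:2506.01267.

Peng, J. and Yang, Y. (2026). On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070.

Pydi, M. S. and Jog, V. (2021). The many faces of adversarial risk. *NeurIPS*.

Rakhlin, A., Sridharan, K. and Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

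Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Xing, Y., Zhang, R. and Cheng, G. (2021). Adversarially robust estimate and risk analysis in linear regression. *AISTATS*.

Zhang, Y., Peng, J. and Yang, Y. (2026). Nonparametric classification under adversarial attacks: decision-boundary geometry and optimal rates. arXiv:2611.19347.
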